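# A short proof of the second order expansion of the optimal value for a semilinear parabolic control problem with polyhedric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a tracking problem with quadratic control cost for a semilinear parabolic equation whose nonlinearity is $C^2$, nondecreasing and globally Lipschitz. Bergounioux and Merabet obtained a second order expansion of the optimal value under perturbation of the initial datum, assuming polyhedricity and a second order sufficient condition at a limit of optimal controls. We give a short, self-contained proof of their theorem, including the strong convergence, along subsequences, of the difference quotients of the controls. The state mapping is never differentiated, and one comparison inequality yields all the conclusions. The nominal initial datum need only be bounded, and the perturbed ones need only converge to it in $L^2$.

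**Keywords:** optimal control, semilinear parabolic equations, polyhedricity, sensitivity analysis.

## 1. Introduction and assumptions

The initial state of a diffusion process usually comes from measurements and therefore carries an error. When the process is controlled, one wants to know how this error affects the optimal control and the optimal cost. Bergounioux & Merabet (2000), Theorem 5.3, answered the question up to second order for a semilinear parabolic model. They adapted the method of Bonnans (1998), which relies on polyhedricity in the sense of Mignot (1976) and Haraux (1977); see also Bonnans & Shapiro (2000). Their proof uses Hölder estimates, the implicit function theorem for the state and the adjoint state, a remainder estimate reconciling the $L^p$ and $L^2$ norms, and a separate Lipschitz stability theorem.

Later work approaches such questions in other ways. Malanowski (2002) deduces Bouligand differentiability of solutions and an expansion of the value from Lipschitz stability results, under coercivity conditions. Casas & Tröltzsch (2012) show how to overcome the two-norm discrepancy in second order optimality conditions. Domínguez Corella, Jork & Volkwein (2024) obtain first order differentiability of the value in $L^2(\Omega)$ without control cost, for $f'$ and $f''$ bounded. The shortest related argument we know is Theorem 2.13 of Christof & Wachsmuth (2017b), on variational inequalities. It takes as hypotheses a Lipschitz estimate for the solutions and a first order expansion of the operator, which here would be the gradient of the cost. It gives a variational inequality for the limit of the difference quotients.

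Our proof needs none of this preparation. It has two steps.

1. We compute the increment of the cost exactly, using only the nominal adjoint state. The nonlinear remainder in the state equation is bounded in $L^2$ and small in $L^1$, so it tends weakly to zero and disappears under a compact linear operator. This gives a second order expansion directly in $L^2$ (Proposition 3.1).
2. We compare the optimal controls with radial competitors, at an arbitrary scale (Lemma 5.1). The resulting inequality gives the criticality, optimality and strong convergence of the difference quotients, and the expansion of the value. Read at another scale, it gives the Lipschitz estimate.

Several devices are borrowed. Computing a cost increment by means of the adjoint state is classical; see Bayen, Bonnans & Silva (2014) and Vexler (2026) for elliptic problems. Expansions along weakly convergent directions appear as an assumption in Christof & Wachsmuth (2017a). Radial competitors and normalization by the distance between the controls come from Bonnans (1998) and Bergounioux & Merabet (2000). Testing with the weak limit itself is done in Christof & Wachsmuth (2017b). Our contribution is the reduction of the whole theorem to the two steps above.

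Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain of class $C^{2+\gamma}$, $0<\gamma\le 1$. Let $T>0$, $Q=\Omega\times\,]0,T[$ and $\Sigma=\partial\Omega\times\,]0,T[$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and scalar product of $L^2(Q)$ or $L^2(\Omega)$. The state $y=y[u,g]$ solves

$$
\partial_t y+Ay+f(y)=u \ \text{ in } Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=g\ \text{ in }\Omega, \tag{1.1}
$$

and the control problem is

$$
\min_{u\in\mathcal K}\ F(u,g):=\frac12\|y[u,g]-z_d\|^2+\frac\alpha2\|u\|^2 . \tag{$\mathcal P_g$}
$$

Its optimal value is $\mathcal V(g)$ and its solution set is $\mathcal S_g$. Throughout we make the following assumptions, which are those of Bergounioux and Merabet.

- **(H1)** $Ay=-\sum_{i,j}\partial_{x_i}(a_{ij}\partial_{x_j}y)+a_0y$, where the coefficients $a_{ij}\in C^2(\overline\Omega)$ are uniformly elliptic and $0\le a_0\in L^\infty(\Omega)$.
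- **(H2)** $f\in C^2(\mathbb R)$ and $0\le f'\le L$ for some constant $L$.
- **(H3)** $\alpha>0$, $N<p<\infty$, $z_d\in L^p(Q)$, and $\mathcal K$ is a nonempty, convex, closed, bounded subset of $L^p(Q)$.

In particular, $\mathcal K$ is weakly compact in $L^2(Q)$. We do not assume that $f''$ is bounded.

Section 2 contains what we need about the equations, and Section 3 the expansion of the cost. Section 4 treats the convergence of optimal controls. The main theorem is stated and proved in Section 5.

## 2. State equation properties

Set $X=L^2(Q)\times L^2(\Omega)$ and

$$
W(0,T)=\{y\in L^2(0,T;H^1_0(\Omega)) \mid \partial_ty\in L^2(0,T;H^{-1}(\Omega))\}.
$$

This space embeds continuously in $C([0,T];L^2(\Omega))$, and integration by parts in time is valid in it. For $\beta\in L^\infty(Q)$, consider the linear equation

$$
\partial_tz+Az+\beta z=v\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=h\ \text{ in }\Omega. \tag{2.1}
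$$

We quote two classical facts, which also hold with the adjoint $A^*$ in place of $A$.

- **(F1)** For data in $X$, equations (1.1) and (2.1) have unique solutions in $W(0,T)$. The solution operator of (2.1) is bounded from $X$ to $W(0,T)$. By the Aubin–Lions lemma, it is therefore compact from $X$ to $L^2(Q)$. See Lions & Magenes (1968), Chapter 3, and Lions (1969), Chapters 1 and 2.
- **(F2)** If $v\in L^q(Q)$ with $q>1+N/2$ and $h\in L^\infty(\Omega)$, then the solution of (2.1) belongs to $L^\infty(Q)$. See Ladyzhenskaya, Solonnikov & Ural'tseva (1968), Chapter III, Theorem 7.1.

Since $p>N\ge2$, we may take $q=p$ in (F2).

### 2.1. Continuity of the state

**Lemma 2.1.** *There is a constant $C$ such that, for all $(u,g),(\bar u,\bar g)\in X$,*

$$
\|y[u,g]-y[\bar u,\bar g]\|\le C\,(\|u-\bar u\|+\|g-\bar g\|). \tag{2.2}
$$

*If $u_k\rightharpoonup\bar u$ in $L^2(Q)$ and $g_k\to\bar g$ in $L^2(\Omega)$, then $y[u_k,g_k]\to y[\bar u,\bar g]$ in $L^2(Q)$.*

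*Proof.* Test the difference of the two equations with $\eta=y[u,g]-y[\bar u,\bar g]$. By (H1), Poincaré's inequality and the monotonicity of $f$, there is a constant $m>0$ such that

$$
m\|\eta\|^2\le\langle u-\bar u,\eta\rangle+\tfrac12\|g-\bar g\|^2. \tag{2.3}
$$

This gives (2.2).

Let $\eta_k$ correspond to $(u_k,g_k)$. By (2.2) and (H2), the pairs $(\partial_t\eta_k+A\eta_k,\eta_k(0))$ are bounded in $X$. By (F1), $(\eta_k)$ is relatively compact in $L^2(Q)$. Hence $\langle u_k-\bar u,\eta_k\rangle\to0$, and (2.3) gives $\eta_k\to0$. ■

Thus $F(\cdot,g)$ is weakly sequentially lower semicontinuous, and $\mathcal S_g\neq\emptyset$ for every $g\in L^2(\Omega)$.

### 2.2. The linearized and adjoint equations

Fix $\bar u\in\mathcal K$ and $\bar g\in L^\infty(\Omega)$, and put $\bar y=y[\bar u,\bar g]$. This function solves (2.1) with $\beta=\int_0^1f'(s\bar y)\,ds$ and data $(\bar u-f(0),\bar g)$. Hence $\bar y\in L^\infty(Q)$ by (F2).

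Let $Z(v,h)$ be the solution of (2.1) with $\beta=f'(\bar y)$. By (F1), the linear operator $Z:X\to L^2(Q)$ is compact. The adjoint state $\psi$ is defined by

$$
-\partial_t\psi+A^*\psi+f'(\bar y)\psi=\bar y-z_d\ \text{ in }Q,\qquad \psi=0\ \text{ on }\Sigma,\qquad\psi(T)=0\ \text{ in }\Omega .
$$

After reversing time, (F2) gives $\psi\in L^\infty(Q)$. Integration by parts gives

$$
\langle\bar y-z_d,Z(v,h)\rangle=\langle\psi,v\rangle+\langle\psi(0),h\rangle\qquad\text{for all }(v,h)\in X. \tag{2.4}
$$

## 3. The optimal control problem

### 3.1. Expansion of the cost functional

With the notation of Section 2.2, set

$$
\lambda=\psi+\alpha\bar u,\qquad H(v,h)=\alpha\|v\|^2+\int_Q\big(1-\psi f''(\bar y)\big)\,Z(v,h)^2\,dx\,dt .
$$

Since $\bar y$ and $\psi$ are bounded, $H$ is a continuous quadratic form on $X$.

**Proposition 3.1.** *Let $\bar u\in\mathcal K$ and $\bar g\in L^\infty(\Omega)$. If $\tau_k\to0^+$ and $(v_k,h_k)\rightharpoonup(v,h)$ in $X$, then*

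$$
\begin{aligned}
F(\bar u+\tau_kv_k,\bar g+\tau_kh_k)={}&F(\bar u,\bar g)+\tau_k\big[\langle\lambda,v_k\rangle+\langle\psi(0),h_k\rangle\big]\\
&+\frac{\tau_k^2}{2}\big[H(v,h)+\alpha\|v_k-v\|^2\big]+o(\tau_k^2).
\end{aligned} \tag{3.1}
$$

*Proof.* Write the perturbed state as $\bar y+\tau_kz_k$. By (2.2), $(z_k)$ is bounded in $L^2(Q)$. Taylor's formula for the real function $f$ gives, pointwise,

$$
r_k:=\frac{f(\bar y+\tau_kz_k)-f(\bar y)}{\tau_k}-f'(\bar y)z_k=\frac{\tau_k}{2}\,b_kz_k^2,
\qquad b_k:=2\int_0^1(1-s)f''(\bar y+s\tau_kz_k)\,ds .
$$

By (H2), $|r_k|\le L|z_k|$. The functions $b_k$ are uniformly bounded. Indeed, where $|\tau_kz_k|\le1$ this follows from the boundedness of $\bar y$ and the continuity of $f''$, and elsewhere $|b_k|\le 2L/|\tau_kz_k|\le2L$. Moreover, $b_k\to f''(\bar y)$ in measure, because $\tau_kz_k\to0$ in $L^2(Q)$.

It follows that $(r_k)$ is bounded in $L^2(Q)$ and tends to $0$ in $L^1(Q)$. Hence $r_k\rightharpoonup0$ in $L^2(Q)$. Subtracting the state equations and using the compactness of $Z$, we obtain

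$$
z_k=Z(v_k-r_k,h_k)\ \longrightarrow\ z:=Z(v,h)\quad\text{strongly in }L^2(Q).
$$

Now expand the two squares in $F$ and apply (2.4) to $z_k=Z(v_k-r_k,h_k)$. This gives the exact identity

$$
\begin{aligned}
F(\bar u+\tau_kv_k,\bar g+\tau_kh_k)-F(\bar u,\bar g)={}&\tau_k\big[\langle\lambda,v_k\rangle+\langle\psi(0),h_k\rangle\big]\\
&+\frac{\tau_k^2}{2}\Big[\alpha\|v_k\|^2+\int_Q(1-\psi b_k)z_k^2\,dx\,dt\Big].
\end{aligned}
$$

We have $z_k^2\to z^2$ in $L^1(Q)$, while $\psi b_k$ is uniformly bounded and converges in measure. By dominated convergence, the last integral tends to $\int_Q(1-\psi f''(\bar y))z^2\,dx\,dt$. Finally, weak convergence gives $\|v_k\|^2=\|v\|^2+\|v_k-v\|^2+o(1)$. ■

**Remark 3.1.** Constant sequences in (3.1) identify the first and second directional derivatives of $F$:

$$
F'_u(\bar u,\bar g)v=\langle\lambda,v\rangle,\qquad F'_g(\bar u,\bar g)h=\langle\psi(0),h\rangle,\qquad F''(\bar u,\bar g)(v,h)^2=H(v,h).
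$$

These are therefore the derivatives, extended by continuity to $X$, in terms of which Bergounioux and Merabet state their theorem. Their explicit formula (3.8) has a sign slip in front of $\langle\psi(0),h\rangle$, which produces an extra term in their (3.9). The slip does not affect $F'_u$ or $F''_{u^2}$, so it does not affect their hypotheses.

### 3.2. Optimality conditions

Suppose now that $\bar u\in\mathcal S_{\bar g}$. Taking $(v_k,h_k)=(u-\bar u,0)$ in (3.1) gives

$$
\langle\lambda,u-\bar u\rangle\ge0\qquad\text{for all }u\in\mathcal K. \tag{3.2}
$$

The radial, tangent and critical cones at $\bar u$ are

$$
\mathcal R=\{w \mid \bar u+\delta w\in\mathcal K\text{ for some }\delta>0\},\qquad \mathcal T=\overline{\mathcal R},\qquad \mathcal C=\mathcal T\cap\lambda^\perp ,
$$

where the closure is taken in $L^2(Q)$. The cone $\mathcal T$ is closed and convex, hence weakly closed. We shall use the polyhedricity condition

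$$
\mathcal R\cap\lambda^\perp\ \text{ is dense in }\ \mathcal C\ \text{ for the norm of }L^2(Q), \tag{3.3}
$$

which is 2-polyhedricity of $\mathcal K$ at the single point $\bar u$ and in the single direction $\lambda$. We shall also use the second order sufficient condition

$$
\exists\,\nu>0\quad\forall w\in\mathcal C\qquad H(w,0)\ge\nu\|w\|^2, \tag{3.4}
$$

which is condition (3.23) of Bergounioux & Merabet (2000).

## 4. Convergence of optimal controls

By weak compactness of $\mathcal K$, every sequence of optimal controls has a weakly convergent subsequence. Its limit is described by the following standard argument.

**Lemma 4.1.** *Let $g_k\to\bar g$ in $L^2(\Omega)$, $u_k\in\mathcal S_{g_k}$ and $u_k\rightharpoonup\bar u$ in $L^2(Q)$. Then $\bar u\in\mathcal S_{\bar g}$ and $u_k\to\bar u$ strongly in $L^2(Q)$.*

*Proof.* We have $\bar u\in\mathcal K$. For every $u\in\mathcal K$, Lemma 2.1 gives

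$$
F(\bar u,\bar g)+\frac\alpha2\|u_k-\bar u\|^2+o(1)=F(u_k,g_k)\le F(u,g_k)=F(u,\bar g)+o(1).
$$

Thus $\bar u$ is optimal, and the choice $u=\bar u$ gives strong convergence. ■

## 5. Second order sensitivity analysis

### 5.1. The auxiliary quadratic problem

For $h\in L^2(\Omega)$, consider the problem

$$
\min_{w\in\mathcal C}\ H(w,h), \tag{$\mathcal Q_h$}
$$

and denote its infimum by $\mathsf V(\mathcal Q_h)$. In the next lemma the scale $\tau_k$ is arbitrary, and (3.4) is not assumed.

**Lemma 5.1.** *Let $\bar g\in L^\infty(\Omega)$, and let $\bar u\in\mathcal S_{\bar g}$ satisfy (3.3). Suppose that $\tau_k\to0^+$, that $(v_k,h_k)\rightharpoonup(v,h)$ in $X$, and that $\bar u+\tau_kv_k\in\mathcal S_{g_k}$, where $g_k=\bar g+\tau_kh_k$. Then $v_k\to v$ strongly in $L^2(Q)$, $v$ solves $(\mathcal Q_h)$, and*

$$
D_k:=\frac{2}{\tau_k^2}\big[\mathcal V(g_k)-\mathcal V(\bar g)-\langle\psi(0),g_k-\bar g\rangle\big]\ \longrightarrow\ \mathsf V(\mathcal Q_h).
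$$

*Proof.* By (3.1),

$$
D_k=H(v,h)+e_k+o(1),\qquad e_k:=\frac2{\tau_k}\langle\lambda,v_k\rangle+\alpha\|v_k-v\|^2 .
$$

Both terms of $e_k$ are nonnegative, the first one by (3.2).

Let $w\in\mathcal R\cap\lambda^\perp$. By convexity, $\bar u+\tau_kw\in\mathcal K$ for large $k$, so that $\mathcal V(g_k)\le F(\bar u+\tau_kw,g_k)$. Applying (3.1) to $(w,h_k)$ gives $D_k\le H(w,h)+o(1)$. Therefore

$$
H(v,h)+\limsup_k e_k\le H(w,h). \tag{5.1}
$$

By (3.3) and the continuity of $H$, this inequality holds for all $w\in\mathcal C$.

Taking $w=0$ shows that $(e_k)$ is bounded, whence $\langle\lambda,v\rangle=\lim_k\langle\lambda,v_k\rangle=0$. Also $v\in\mathcal T$, because $v_k\in\mathcal R$. So $v\in\mathcal C$, and (5.1) shows that $v$ solves $(\mathcal Q_h)$.

Taking $w=v$ gives $e_k\to0$. Hence $v_k\to v$ strongly and $D_k\to H(v,h)=\mathsf V(\mathcal Q_h)$. ■

### 5.2. The expansion of the optimal value

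**Theorem 5.1.** *Assume (H1)–(H3). Let $\bar g\in L^\infty(\Omega)$, and let $g_k\to\bar g$ in $L^2(\Omega)$ with $g_k\ne\bar g$. Let $u_k\in\mathcal S_{g_k}$ converge weakly in $L^2(Q)$ to $\bar u$, and assume the polyhedricity condition (3.3) at $(\bar u,\bar g)$. Set*

$$
t_k=\|g_k-\bar g\|,\qquad h_k=\frac{g_k-\bar g}{t_k},\qquad v_k=\frac{u_k-\bar u}{t_k}.
$$

*(i) If (3.4) holds, then $\|u_k-\bar u\|=O(t_k)$. Moreover, along every subsequence on which $h_k\rightharpoonup h$ in $L^2(\Omega)$, problem $(\mathcal Q_h)$ has a solution and*

$$
\mathcal V(g_k)=\mathcal V(\bar g)+F'_g(\bar u,\bar g)(g_k-\bar g)+\frac{\|g_k-\bar g\|^2}{2}\,\mathsf V(\mathcal Q_h)+o(\|g_k-\bar g\|^2). \tag{5.2}
$$

*(ii) If $v_k\rightharpoonup v$ in $L^2(Q)$ along a subsequence, then $v_k\to v$ strongly along it. Moreover, $v$ solves $(\mathcal Q_h)$ for every weak cluster point $h$ of the corresponding subsequence of $(h_k)$.*

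*Proof.* By Lemma 4.1, $\bar u\in\mathcal S_{\bar g}$ and $\|u_k-\bar u\|\to0$.

(i) Suppose that $\|v_k\|\to\infty$ along a subsequence, and take $\tau_k=\|u_k-\bar u\|$. Then $(g_k-\bar g)/\tau_k\to0$. After a further extraction, the unit vectors $(u_k-\bar u)/\tau_k$ converge weakly to some $w$. By Lemma 5.1 they converge strongly, and $w$ solves $(\mathcal Q_0)$. Thus

$$
w\in\mathcal C,\qquad \|w\|=1,\qquad H(w,0)\le H(0,0)=0,
$$

which contradicts (3.4). Hence $(v_k)$ is bounded.

Now let $h_k\rightharpoonup h$ along a subsequence. Each of its subsequences has a further one on which $(v_k)$ converges weakly. There, Lemma 5.1 with $\tau_k=t_k$ provides a solution of $(\mathcal Q_h)$ and gives $D_k\to\mathsf V(\mathcal Q_h)$. This limit does not depend on the extraction, so (5.2) follows.

(ii) Since $\|h_k\|=1$, each subsequence of the given one has a further one on which $(h_k)$ converges weakly. Lemma 5.1 with $\tau_k=t_k$ applies to every such extraction and gives both assertions. ■

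**Remark 5.1.** Theorem 5.1 contains Theorem 5.3 of Bergounioux & Merabet (2000). There $g_k\rightharpoonup\bar g$ in $W^{1,p}_0(\Omega)$ with $p>N$. By the compact embedding into $C(\overline\Omega)$, this implies $\bar g\in L^\infty(\Omega)$ and $g_k\to\bar g$ in $L^2(\Omega)$. We have made explicit the conventions of their proof: $\mathcal K$ is 2-polyhedric, $\bar u$ is the limit of the controls $u_k$ after extraction, and $h$ and $v$ are limits along a common subsequence.

**Remark 5.2.** Under the assumptions of (i), one can also write an expansion along the whole sequence:

$$
\mathcal V(g_k)=\mathcal V(\bar g)+\langle\psi(0),g_k-\bar g\rangle+\tfrac12\,\mathsf V(\mathcal Q_{g_k-\bar g})+o(t_k^2).
$$

Indeed, $\mathsf V(\mathcal Q_{g_k-\bar g})=t_k^2\,\mathsf V(\mathcal Q_{h_k})$ because $\mathcal C$ is a cone. By (5.2), it suffices to show that $\mathsf V(\mathcal Q_{h_k})\to\mathsf V(\mathcal Q_h)$ whenever $h_k\rightharpoonup h$ along a subsequence.

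For $w\in\mathcal C$ and $\|h'\|\le1$, condition (3.4) gives $H(w,h')\ge\nu\|w\|^2-C\|w\|-C$, while $H(0,h')\le C$. All the infima may therefore be taken over one bounded subset of $\mathcal C$. On that set $H(\cdot,h_k)\to H(\cdot,h)$ uniformly, since $Z(0,h_k)\to Z(0,h)$ in $L^2(Q)$.
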